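# Which curves are the total causal effects of a time series?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal integration estimates the total causal effects of a stationary Markov process one curve at a time, for each lag $s$ and each pair of components. We ask which families of curves can arise. We give a complete answer for processes on $[0,1]^l$ with a smooth positive transition density and no instantaneous effects. Apart from range restrictions, the only constraint is a stable linear recursion in $s$ whose coefficients and forcing terms decay faster than every power of $1/s!$. Every admissible family is produced by a process of order two. Hence each process in this class, whatever its order, has exactly the same total effects at all lags as some second-order process. Order three reproduces the entire interventional distributions. For univariate series neither order can be lowered, and if the transition density has only finitely many derivatives, no fixed order suffices.

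## 1 Introduction

Causal analysis of a time series may target direct effects, which are read off the transition mechanism, or total effects, which describe the eventual response to one intervention. Li, Ernest and Bühlmann [11] showed that total effects can be estimated nonparametrically at a one-dimensional rate. For a stationary process $\mathbf X_t=(X_{1,t},\dots,X_{l,t})$, their target is

$$\theta^{ij}_s(x)=\mathbb E[X_{i,t}\mid \mathrm{do}(X_{j,t-s}=x)],\qquad s\ge1. \tag{1}$$

They estimate each curve separately and display the results as a graph. All the curves come from one transition mechanism, however, so one may expect relations between them.

The introductory example of [11] shows such a relation. In a centred AR($p$) model with coefficients $\phi_n$, where $\phi_n=0$ for $n>p$,

$$\theta_s(x)=\sum_{n=1}^{s-1}\phi_n\theta_{s-n}(x)+\phi_sx. \tag{2}$$

The effects therefore determine the coefficients and the order. It is remarked in [11] that a recursive description is difficult for nonlinear processes. This suggests a question: what replaces (2) in the nonparametric model, and how much of the Markov order do the effects retain?

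We show that a version of (2) always holds, with scalar coefficients that do not depend on $x$, and that it is essentially the only constraint. In particular, the effect curves of any order already occur at order two.

### 1.1 Related work and our contribution

The curves (1) are closely related to nonlinear impulse responses [10]. Recent work studies their causal meaning [3] and their identification from the observational law [7]. We start from the curves and ask for a process that produces them. We are not aware of earlier work on this inverse problem.

The closest results belong to positive realisation theory. Dharmadhikari [5] used invariant cones to represent processes as functions of finite Markov chains. Anderson et al. [1] characterised, essentially completely, the rational impulse responses generated by a nonnegative matrix; see also the survey [2]. Lemma 4 below adapts their invariant-set idea to infinite dimensions. In that theory the state is hidden and its size may grow freely. Here the state must be the last two or three observations, and the intervention itself overwrites part of it.

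Low-dimensional marginals are also known not to determine a process. Rosenblatt and Slepian [12] constructed higher-order chains in which small sets of variables are independent. Courbage and Hamdan [4] constructed non-Markov processes with the pair laws of a given first-order chain, and Sei [13] constructed higher-order chains with a prescribed one-dimensional marginal. These results do not reduce the order of a given process.

Our main contribution is an exact reduction of order that preserves smoothness and strict positivity. It borrows the one-time pad from cryptography [14], and the representation of a vector as the mean of a loop from convex integration [8]. The necessity of the recursion follows from classical Fredholm theory [6, 9].

## 2 Attainable causal effects for time series

### 2.1 The setting without instantaneous effects

Let $I=[0,1]$ and $\mathbb T=\mathbb R/\mathbb Z$. Smooth means $C^\infty$, up to the boundary. Products of transition densities, such as $AF$, denote composition.

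**Assumption 1.** The process $(\mathbf X_t)_{t\in\mathbb Z}$ is stationary and Markov on $I^l$, with transition density

$$\prod_{i=1}^l q_i(y_i\mid\mathbf x_1,\dots,\mathbf x_p),$$

where $\mathbf x_1$ is the most recent value. Each $q_i$ is smooth and strictly positive.

We call such a process *regular of order $p$*. Some lags may be inactive. The product form expresses the absence of instantaneous effects.

Under $\mathrm{do}(X_{j,0}=x)$, the past keeps its stationary law, $X_{j,0}$ is set to $x$, and every other variable is drawn from its $q_i$. Let $G^{ij}_s(x,\cdot)$ be the resulting density of $X_{i,s}$. It is smooth and positive, and it agrees with the backdoor formula used in [11]. Its mean is $\theta^{ij}_s(x)$.

**Definition 1.** A compact operator between real Hilbert spaces is *rapid* if its singular values satisfy $\sigma_n=O(n^{-k})$ for every $k$. A sequence $(K_s)_{s\ge1}$ of functions on $I^2$ is *realisable* if

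$$K_s(x,y)=\langle M^{s-1}a(x),b(y)\rangle$$

for a Hilbert space $H$, smooth maps $a,b:I\to H$, and a rapid operator $M$ of spectral radius less than one.

### 2.2 Characterisation results

**Theorem 1.** *Let $\theta^{ij}_s:I\to(0,1)$ be smooth, for $1\le i,j\le l$ and $s\ge1$. The following are equivalent.*

*(a) These are the effect curves of a regular process of some order.*

*(b) These are the effect curves of a regular process of order two.*

*(c) There are $\mu_1,\dots,\mu_l\in(0,1)$ such that, for each pair $(i,j)$, the functions $\vartheta_s=\theta^{ij}_s-\mu_i$ satisfy*

$$\vartheta_s(x)=\sum_{n=1}^{s-1}\phi_n\vartheta_{s-n}(x)+\eta_s(x),\qquad s\ge1, \tag{3}$$

*with real numbers $\phi_n$ and smooth functions $\eta_s$ such that*

$$|\phi_s|+\|\eta_s\|_{C^k}=O\big((s!)^{-k}\big)\ \text{ for every }k,\qquad 1-\sum_{n\ge1}\phi_nz^n\ne0\ \text{ for }|z|\le1.$$

**Theorem 2.** *Let $G^{ij}_s$ be smooth positive transition densities on $I^2$. The following are equivalent.*

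*(a) These are the interventional densities of a regular process of some order.*

*(b) These are the interventional densities of a regular process of order three.*

*(c) There are smooth positive densities $\pi^1,\dots,\pi^l$ such that each sequence $\big(G^{ij}_s(x,y)-\pi^i(y)\big)_{s\ge1}$ is realisable.*

*If these hold, a regular process of order two can match every $G^{ij}_s$ with $s\ge2$ or $i\ne j$. It can simultaneously match $\int G^{jj}_1(x,y)g(y)\,dy$ for all $j$, all $x$ and any finite set of bounded measurable functions $g$.*

**Remark 1.** Any finite collection of smooth $(0,1)$-valued curves, continued by the constants $\mu_i$, satisfies (3) with $\phi=0$. Every finite pattern of non-constant total effects therefore occurs at order two. In particular, an isolated edge at a long lag in a graph of total effects does not imply a direct effect at that lag.

**Remark 2.** Condition (c) of Theorem 1 is not merely a decay condition. It makes $\sum_s\vartheta_s(x)z^s$ a quotient of entire functions of order zero. For small $c>0$, the sequences $c2^{-s}$ and $c2^{-s^2}$ are attainable. The sequence $c/s!$ is not, since $e^z-1$ has too many zeros.

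**Remark 3.** The low-order process generally has a different observational law. The theorems do not justify adjusting for only two lags in data from the original process.

Both theorems are proved in Appendix A, using the construction of Section 3.

### 2.3 Lower orders and finite smoothness

**Theorem 3.** *Let $l=1$.*

*(i) Order two cannot be replaced by order one in Theorem 1.*

*(ii) Order three cannot be replaced by order two in Theorem 2(b).*

*(iii) For all integers $k\ge0$ and $p'\ge1$, there is a process of order $(2k+4)p'$ with a positive $C^k$ transition density whose effect curves are not those of any stationary process of order $p'$ with a bounded transition density.*

*Proof.* (i) At order one, $\theta_2(x)=\int q(y\mid x)\theta_1(y)\,dy$. A constant $\theta_1$ thus forces a constant $\theta_2$, whereas Remark 1 imposes no such restriction.

(ii) Put $G_2(x,y)=1+\frac12\cos2\pi y$ and $G_s\equiv1$ for $s\ne2$. This family satisfies Theorem 2(c), by Lemma 2. Suppose that it arises at order two. The stationary marginal is $\lim_sG_s=1$, so $G_1\equiv1$ says that $\int q(y\mid x,z)\,dz=1$. Hence the uniform law on $I^2$ is invariant. Intervening with an independent uniform $x$ starts the chain in this law. This gives $\int G_2(x,y)\,dx=1$, a contradiction.

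(iii) Put $r=2k+4$, $p=rp'$, $\kappa_m=m^{-k-2}/4$ and

$$q(y\mid x_1,\dots,x_p)=1+2\sum_{m\ge1}\kappa_m\cos2\pi m(y-x_p).$$

This density is positive and $C^k$, and

$$\theta_{np}(x)=\frac12-\sum_{m\ge1}\kappa_m^n\,\frac{\sin2\pi mx}{\pi m}.$$

For irrational $x$, the function $\sum_{n\ge1}\theta_{np}(x)z^n$ has a pole at every $1/\kappa_m$.

For a process of order $p'$ with bounded density, the $p'$-step transition operator $Q$ on $L^2(I^{p'})$ is Hilbert–Schmidt. Its effects are $\theta_{np}(x)=\langle Q^{rn-1}f_x,g\rangle$, where $f_x$ is the density of the state at time $p'$ and $g$ is the newest coordinate. If the effects agreed, every $\kappa_m$ would be the $r$-th power of an eigenvalue of $Q$. The eigenvalues of $Q$ are square summable, but $\sum_m\kappa_m^{2/r}=\infty$. ∎

## 3 Construction

The central step transfers the responses of a hidden Markov chain on the circle to an observed process of low order.

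**Proposition 1.** *Let $A^j$ on $I\times\mathbb T$, $F$ on $\mathbb T^2$ and $E^i$ on $\mathbb T\times I$ be smooth positive transition densities. Let $\mathcal G$ be a finite set of bounded measurable functions on $I$, and let $d\in\{1,2\}$. There is a regular process of order $d+1$ with*

$$G^{ij}_s=A^jF^sE^i,$$

*except possibly when $d=1$, $s=1$ and $i=j$. In that case both sides give the same integral to each $g\in\mathcal G$.*

The idea is to write the hidden state into the fine digits of each new observation, shifted by the fine digits of the previous $d$ observations. The shift conceals the message from the marginal law. An intervention overwrites the message, and the process responds by restarting the hidden chain from $A^j(x,\cdot)$. The work lies in making this exact while keeping the density smooth and positive.

### 3.1 Labels, writers and readers

Fix a smooth $\beta\ge0$ with compact support in $(-1,1)$, equal to one on $[-\frac14,\frac14]$, whose integer translates sum to one. For integers $L,N$ and $k\in\mathbb Z_L$, let $\beta_k(z)=\sum_{n\in\mathbb Z}\beta(Lz-k+nL)$ on $\mathbb T$, and put $\lambda_k(y)=\beta_k(Ny)$.

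A *label* of $y$ is a random $k$ drawn with probabilities $\lambda_k(y)$. A *context* is an element $c\in\mathbb Z_L^d$, representing labels of $d$ consecutive observations, newest first. We write $c\sim c'$ if corresponding coordinates differ by at most one. Any two possible contexts of the same observations are related in this way.

Let $\nu$ be the invariant density of $F$, and put

$$e^j=FE^j,\qquad P^j_k(v)=\int E^j(v,y)\lambda_k(y)\,dy,\qquad \bar P^j_k=\int\nu P^j_k,$$

$$\Pi^j_c=\bar P^j_{c_1}\ \ (d=1),\qquad \Pi^j_c=\iint\nu(u)P^j_{c_2}(u)F(u,v)P^j_{c_1}(v)\,du\,dv\ \ (d=2).$$

For fixed $L$, both $LP^j_k$ and $L^d\Pi^j_c$ equal $1+O(1/N)$ uniformly.

**Lemma 1.** *There is a constant $C_0$ with the following property. For every $\delta>0$ there is an $L$ such that the following holds for all large $N$. Let $(\nu^{ij}_c)_{i\ne j}$ be any array of smooth densities within $N^{-1/2}$ of $\nu$ in supremum norm. Then there are*

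- *smooth "writers" $w^j_c(u,v,y)$ on $\mathbb T^2\times I$, and*
- *"readers" $r^{ij}_c(y,\cdot)$, which are signed measures on $\mathbb T$ of total mass $m^{ij}_c(y)$, each the sum of a jointly smooth density and a smooth multiple of the point mass at $N^4y$.*

*They depend continuously on the array, in supremum and total variation norm respectively, and satisfy:*

**(C1)** *$\sum_{c_1}P^j_{c_1}(v)\{w^j_c(u,v,y)-e^j(u,y)\}=0$. If $d=2$, also $\sum_{c_2}\bar P^j_{c_2}(w^j_c-e^j)=0$. Moreover, $\int(w^j_c-e^j)g\,dy=0$ for $g\in\mathcal G$.*

**(C2)** *For $c\sim c'$ and every $k$,*

$$\int w^j_c(u,v,y)\lambda_k(y)\,r^{ij}_{c'}(y,du')\,dy=1_{\{i=j\}}F(u,u')P^j_k(u')\,du'.$$

**(C3)** *$m^{jj}_c=1$ and $\sum_{c_d}\Pi^j_c\{r^{jj}_c(x,\cdot)-A^j(x,\cdot)\}=0$. For $i\ne j$,*

$$\sum_c\Pi^j_c\big\{r^{ij}_c(x,\cdot)+(1-m^{ij}_c(x))\nu^{ij}_c\big\}=A^j(x,\cdot).$$

**(C4)** *$0<w^j_c(u,v,y)\le C_0w^j_c(u',v',y)$ for all arguments. Each $r^{ij}_c(y,\cdot)$ is within $\delta$ in total variation of a subprobability measure, which is a probability measure if $i=j$.*

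The proof is in Appendix A.1. The reader $r^{ij}$ describes what component $i$ reads from component $j$. By (C2), it averages to zero for $i\ne j$ unless there has been an intervention.

### 3.2 The process

*Proof of Proposition 1.*

**Step 1: the transition density.** Consider the densities $RF$, where $R$ is a signed measure of mass one and total variation at most two. Let $\mathcal D$ consist of those within $N^{-1/2}$ of $\nu$. This is a nonempty compact convex subset of $C(\mathbb T)$. Apply Lemma 1 to an array with entries in $\mathcal D$.

Given a past $\mathbf x_1,\dots,\mathbf x_{d+1}$, draw independent labels $k_{n,a}$ of its entries $x_{n,a}$. Write $r^{in}=r^{in}_{(k_{n,2},\dots,k_{n,d+1})}(x_{n,1},\cdot)$, with mass $m^{in}$. Define

$$\Gamma^i(du,dv)=r^{ii}(dv)\Big\{\delta_v(du)\prod_{n\ne i}(1-m^{in})+\sum_{j\ne i}r^{ij}(du)\prod_{n<j,\ n\ne i}(1-m^{in})\Big\},$$

$$q_i(y\mid\mathbf x_1,\dots,\mathbf x_{d+1})=\mathbb E_{\rm labels}\int w^i_{(k_{i,1},\dots,k_{i,d})}(u,v,y)\,\Gamma^i(du,dv).$$

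The measure $\Gamma^i$ has mass one, by telescoping. By (C4), it is within $C_l\delta$ of a probability measure, where $C_l$ depends only on $l$. Choose $\delta$ with $C_0C_l\delta<1$. Then (C4) gives $q_i>0$ and $\|\Gamma^i\|_{TV}\le2$.

Taking total masses in (C2) with $i=j$ and summing over $k$ gives $\int w^i_c\,dy=1$. Thus $q_i$ is a smooth positive density, and these densities define a regular process of order $d+1$.

**Step 2: evolution.** Let $R^i_t$ be the $u$-marginal of $\Gamma^i$, averaged over labels, for the past $(\mathbf X_t,\dots,\mathbf X_{t-d})$. Let $\mathbb E_t$ denote expectation given the values up to time $t$, which may be arbitrary. For every possible context $c'$ of $X_{n,t},\dots,X_{n,t-d+1}$, condition (C2) gives

$$\mathbb E_t\big[\lambda_k(X_{n,t+1})\,r^{in}_{c'}(X_{n,t+1},\cdot)\big]=1_{\{i=n\}}(R^n_tF)\,P^n_k. \tag{4}$$

The components at time $t+1$ are conditionally independent, and $\Gamma^i$ is affine in each $r^{in}$ separately. By (4), all terms containing $r^{in}$ or $m^{in}$ with $n\ne i$ have mean zero. Therefore

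$$\mathbb E_t[\lambda_k(X_{j,t+1})R^i_{t+1}]=\begin{cases}(R^j_tF)\,P^j_k,&i=j,\\ (R^i_tF)\int(R^j_tF)P^j_k,&i\ne j.\end{cases} \tag{5}$$

Summing over $k$ gives $\mathbb E_tR^i_{t+1}=R^i_tF$.

In the same way, (4) and the first identity in (C1) show that $X_{i,t+2}$ has conditional density $R^i_tFe^i$. Consequently, under any intervention at time zero,

$$X_{i,s}\ \text{ has density }\ (\mathbb ER^i_0)F^sE^i\qquad(s\ge2). \tag{6}$$

**Step 3: choice of the array.** Under stationarity, $\mathbb ER^i_t$ is $F$-invariant with mass one, so it equals $\nu$. Put $\Lambda^j_c=\prod_{a=1}^d\lambda_{c_a}(X_{j,-a})$. Equation (5) gives $\mathbb E\Lambda^j_c=\Pi^j_c$.

For $i\ne j$, apply (5) $d$ times and use $P^j_k=1/L+O(1/N)$. This shows that

$$\tilde\nu^{ij}_c:=\mathbb E[\Lambda^j_cR^i_{-1}]F/\Pi^j_c=\nu+O(1/N),$$

uniformly over arrays. Hence $\tilde\nu^{ij}_c\in\mathcal D$ for large $N$.

The transition density depends continuously on the array. So does the stationary law, by Doeblin's condition. Schauder's theorem now gives an array with $\tilde\nu^{ij}_c=\nu^{ij}_c$, which we use from here on.

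**Step 4: the intervention.** Apply $\mathrm{do}(X_{j,0}=x)$, and integrate out the other components at time zero using (4).

First let $i=j$. Only $r^{jj}$ remains, and (C3) gives

$$\mathbb ER^j_0=\sum_c\Pi^j_cr^{jj}_c(x,\cdot)=A^j(x,\cdot).$$

Thus (6) settles $s\ge2$. For $s=1$ and $d=1$, the last identity in (C1) gives the required integrals of $g\in\mathcal G$. For $s=1$ and $d=2$,

$$\begin{aligned}G^{jj}_1(x,y)&=\sum_{k_1,k_2,k_3}\lambda_{k_1}(x)\Pi^j_{(k_2,k_3)}\int w^j_{(k_1,k_2)}(v,v,y)\,r^{jj}_{(k_2,k_3)}(x,dv)\\&=\sum_{k_1,k_2}\lambda_{k_1}(x)\bar P^j_{k_2}\int A^j(x,v)w^j_{(k_1,k_2)}(v,v,y)\,dv=A^je^j(x,y),\end{aligned}$$

by (C3) and the second identity in (C1).

Now let $i\ne j$. Condition on the past and its labels, and let $c$ be the context of component $j$. The joint signed law of $(u,v)$ and the label $k$ of $X_{i,0}$ is

$$(R^i_{-1}F)(v)P^i_k(v)\,dv\,\big\{(1-m^{ij}_c(x))\delta_v(du)+r^{ij}_c(x,du)\big\}.$$

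By the first identity in (C1), summing over $k$ replaces the writer by $e^i(u,y)$. Hence (6) also holds for $s=1$. Finally, Step 3 and (C3) give

$$\mathbb ER^i_0=\sum_c\Pi^j_c\{r^{ij}_c(x,\cdot)+(1-m^{ij}_c(x))\nu^{ij}_c\}=A^j(x,\cdot).\qquad∎$$

## 4 Conclusions

In the smooth nonparametric model, the total effects always obey a stable linear recursion, and every family obeying one, within the range restrictions, is attainable. The effect curves cannot certify a Markov order above two. Even the full interventional distributions of single responses cannot certify an order above three.

The constructed densities oscillate quickly, and we give no useful bounds on their derivatives. We have not treated instantaneous effects or unbounded state spaces. The minimality of the two orders is proved only for $l=1$.

## A Proof of Theorems 1 and 2

*Sketch of the proof.* The transition operator of a regular process supplies a linear realisation (Lemma 3), and its Fredholm determinant supplies the recursion. Conversely, a linear realisation with admissible outputs can be converted into a hidden Markov chain on the circle (Lemma 4). Proposition 1 then removes the hidden state.

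*Proof of Theorem 2.* The implication (b)⇒(a) is immediate, and (a)⇒(c) is Lemma 3.

Assume (c). Prepend a zero to each sequence, using Lemma 2, and take direct sums over $(i,j)$. We obtain one rapid $M$ of spectral radius less than one, and smooth $a^j,b^i$, such that

$$\langle M^sa^j(x),b^i(y)\rangle=\begin{cases}0,&s=0,\\G^{ij}_s(x,y)-\pi^i(y),&s\ge1.\end{cases}$$

The right side integrates to zero in $y$. We may therefore replace $b^i$ by $b^i-\int b^i$.

Apply Lemma 4 with the open convex set

$$O=\{v:\pi^i(y)+\langle v,b^i(y)\rangle>0\text{ for all }i,y\}.$$

Then $E^i(u,y)=\pi^i(y)+\langle\gamma(u),b^i(y)\rangle$ is a smooth positive transition density, and $G^{ij}_s=A^jF^sE^i$. Proposition 1 with $d=2$ gives (b), and with $d=1$ it gives the final assertion. ∎

*Proof of Theorem 1.* The implication (b)⇒(a) is immediate.

Assume (a), and let $\mu_i$ be the stationary mean. By Lemma 3, $\vartheta_s(x)=\langle M^{s-1}a(x),\bar b\rangle$ with $\bar b=\int yb(y)\,dy$. Define the $\phi_n$ by

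$$D(z)=\det(\mathrm{Id}-zM)=1-\sum_n\phi_nz^n.$$

This function has no zero in $|z|\le1$. Equation (3) holds with

$$\sum_{s\ge1}\eta_s(x)z^{s-1}=\langle D(z)(\mathrm{Id}-zM)^{-1}a(x),\bar b\rangle.$$

For a trace class operator $M$, both $D(z)$ and $D(z)(\mathrm{Id}-zM)^{-1}$ are entire, with norm at most $\prod_n(1+|z|\sigma_n)$ [6, Chapters IV–V]. Since $M$ is rapid, this product is at most $\exp(C_\tau|z|^\tau)$ for every $\tau\in(0,1)$. Apply Cauchy's estimate on $|z|=s^{1/\tau}$, also after differentiating in $x$. Since $\tau$ is arbitrary, this gives (c).

Assume (c), and fix $(i,j)$. Choose integers $k_n\uparrow\infty$ so slowly that

$$|\phi_n|+\|\eta_n\|_{C^{k_n}}\le(n!)^{-k_n-1}$$

for all large $n$. Let $H$ be the sequence space with squared norm $\sum_n(n!)^{2k_n}v_n^2$, and put

$$(Mv)_n=v_{n+1}+\phi_nv_1,\qquad a(x)=(\eta_n(x))_{n\ge1}.$$

The map $a$ is smooth. The operator $M$ is a rank-one perturbation of a weighted shift with weights at most $(n+1)^{-k_n}$, so it is rapid. Iterating shows that $(M^{s-1}a)_1$ satisfies (3), and hence equals $\vartheta_s$.

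Suppose $Mv=\lambda v$ with $|\lambda|\ge1$. Multiplying the $n$-th equation by $\lambda^{-n}$ and summing gives $v_1(1-\sum_n\phi_n\lambda^{-n})=0$. Thus $v_1=0$, and then $v=0$. The spectral radius is therefore less than one.

As in the preceding proof, we obtain $\theta^{ij}_s(x)=\mu_i+\langle M^sa^j(x),b^i\rangle$ for $s\ge1$, with $\langle a^j(x),b^i\rangle=0$ and fixed vectors $b^i$. Apply Lemma 4 with

$$O=\{v:0<\mu_i+\langle v,b^i\rangle<1\text{ for all }i\}.$$

Let $E^i(u,\cdot)$ be the density on $I$ proportional to $\exp(\tau y)$ whose mean is $\mu_i+\langle\gamma(u),b^i\rangle$. It depends smoothly on $u$, and $A^jF^sE^i$ has mean $\theta^{ij}_s$. Proposition 1 with $d=1$ and $g(y)=y$ gives (b). ∎

### A.1 Lemmata

**Lemma 2.** *Every smooth $a:I\to H$ factors as $a=Sa'$, with $S:\ell^2\to H$ rapid and $a':I\to\ell^2$ smooth. Realisable sequences are closed under addition, under prepending any smooth function on $I^2$, and under inserting $p-1$ zeros after each term.*

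*Proof.* Extend $a$ to a smooth periodic function, and write its real Fourier series as $\sum_na_n\psi_n$. The norms $\|a_n\|$ decrease rapidly. Take $a'=(\|a_n\|^{1/2}\psi_n)_n$, and let $S$ have columns $a_n/\|a_n\|^{1/2}$, omitting zero terms.

Addition corresponds to direct sums. To prepend zero, factor $b=Sb'$ and use the operator $(v,v')\mapsto(Mv,S^*v)$ with the maps $(a,0)$ and $(0,b')$. Any smooth $K$ can be written as $\langle a(x),b(y)\rangle$, by splitting each coefficient of a double Fourier series into two square roots. Thus $(K,0,0,\dots)$ is realisable with $M=0$, and we can prepend $K$.

To insert zeros, use the polar decomposition to write $M=M_p\cdots M_1$ with rapid factors. Then take the operator

$$(v_1,\dots,v_p)\mapsto(M_pv_p,M_1v_1,\dots,M_{p-1}v_{p-1}),$$

with $a$ and $b$ in the first slot. Its $p$-th power has the same spectral radius as $M$. ∎

**Lemma 3.** *For a regular process with stationary marginals $\pi^i$, each sequence $(G^{ij}_s-\pi^i)_{s\ge1}$ is realisable.*

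*Proof.* Let $Q$ advance densities on the state space $I^{lp}$ by $p$ steps, and let $\bar\pi$ be its invariant density. The kernel of $Q$ is smooth and positive. Hence $T=Q-\bar\pi\langle\cdot,1\rangle$ is rapid on $L^2(I^{lp})$, and Doeblin's condition makes its spectral radius less than one.

For $0\le n<p$, let $a_n(x)+\bar\pi$ be the density of the state at time $p+n$ under the intervention. Put $b(y)=q_i(y\mid\cdot)$. Both maps are smooth, and

$$G^{ij}_{p+n+1+mp}(x,y)-\pi^i(y)=\langle T^ma_n(x),b(y)\rangle,\qquad m\ge0.$$

Lemma 2 interleaves these $p$ sequences and supplies the first $p$ terms. ∎

**Lemma 4.** *Let $M$ be rapid with spectral radius less than one, and let $a^1,\dots,a^l:I\to H$ be smooth. Let $O$ be an open convex set containing $0$ and all $M^sa^j(x)$, $s\ge0$. There are a smooth curve $\gamma:\mathbb T\to O$ and smooth positive transition densities $A^j,F$ with*

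$$\int A^j(x,u)\gamma(u)\,du=a^j(x),\qquad\int F(u,u')\gamma(u')\,du'=M\gamma(u).$$

*Proof.* Choose an equivalent norm in which $\|M\|\le\rho<1$, and denote its open balls by $B_r$. The set consisting of $0$ and all $M^sa^j(x)$ is compact. Let $Z$ be its convex hull. Then $MZ\subset Z$, and $\mathcal K=Z+B_r\subset O$ for small $r$. Since $M\mathcal K\subset Z+B_{\rho r}$, for small $\tau>0$ the set

$$Y=(1+\tau)\Big(M\mathcal K\cup\bigcup_ja^j(I)\Big)$$

has positive distance from the complement of $\mathcal K$.

Factor $a^j=S_j\tilde a^j$ by Lemma 2, and put $S(v,v_1,\dots,v_l)=(1+\tau)(Mv+\sum_jS_jv_j)$. This operator is rapid. We have $Y=SY'$, where the bounded set $Y'$ consists of $\mathcal K$ in the first slot and each $\tilde a^j(I)$ in its own slot. Write the singular value decomposition as $S\xi=\sum_{n\ge1}\sigma_n\langle\xi,\mathsf f_n\rangle\mathsf e_n$. For small $\epsilon>0$, the smooth loop

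$$\ell(t)=\epsilon\sum_n\sqrt{\sigma_n}\cos(2\pi nt)\,\mathsf e_n$$

satisfies $Y+\ell(\mathbb R)\subset\mathcal K$.

Bounded sets are totally bounded for the continuous seminorm $|\xi|_*=\sum_n\sqrt{\sigma_n}|\langle\xi,\mathsf f_n\rangle|$. Cover $Y'$ by finitely many sets $\{|\xi-\xi^k|_*<\epsilon/2\}$ with $\xi^k\in Y'$. Using cutoffs, choose a compactly supported smooth curve $\gamma_0:\mathbb R\to\mathcal K$ equal to $S\xi^k+\ell(t)$ on $[4k-1,4k+1]$.

For $\xi$ in the $k$-th set, the function

$$\beta(t-4k)\Big\{1+\frac2\epsilon\sum_n\sqrt{\sigma_n}\langle\xi-\xi^k,\mathsf f_n\rangle\cos2\pi nt\Big\} \tag{7}$$

is a probability density under which $\gamma_0$ has mean $S\xi$. Indeed, integration against $\beta$ gives the mean of any function of period one, and the cosines are orthogonal.

For small $\alpha>0$ we have $-\alpha\mathcal K\subset\mathcal K$. Add to $\gamma_0$ a disjointly supported translate of $-\alpha\gamma_0(\alpha t)$, and rescale an interval containing both supports to $\mathbb T$. This gives a smooth $\gamma:\mathbb T\to\mathcal K$ with $\int\gamma=0$.

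Glue the rescaled densities (7) by partitions of unity in $x$ and in $u$. We obtain smooth transition densities under which $\gamma$ has means $(1+\tau)a^j(x)$ and $(1+\tau)M\gamma(u)$. Mix each with the uniform density, giving the latter weight $\tau/(1+\tau)$. The results are positive and have the required means. ∎

*Proof of Lemma 1.* Fix $j$, drop it from the notation, and write $1_i=1_{\{i=j\}}$. The parameters below can be chosen for all $j$ at once. We first treat four phases $\mathbf z=(z_1,\dots,z_4)\in\mathbb T^4$ as independent variables. Afterwards we substitute $z_a=N^ay$.

**Step 1: an approximate code.** For an integer $J$, define densities on $\mathbb T$ and weights by

$$\varphi_n(u)=J\sum_{a\in\mathbb Z}\beta(Ju-n+aJ),\qquad f_n(u)=\frac1J\int F(u,u')\varphi_n(u')\,du',\qquad1\le n\le J.$$

Then $\sum_nf_n=1$ and $\min F\le Jf_n\le\max F$. Also $\sum_nf_n(u)\varphi_n\to F(u,\cdot)$ uniformly as $J\to\infty$.

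Take $L\ge20J$, write $|c|=c_1+\dots+c_d$, and put

$$b_{c,n}=\frac L3\sum_{k\in\{0,3,6\}}\beta_{|c|+20n+k}(z_2),\qquad\omega_{c,n}=\sum_{k=-3}^{9}\beta_{|c|+20n+k}(z_2).$$

Their averages are $1$ and $13/L$ respectively, whether taken over $z_2$ or over any one coordinate of $c$. Moreover $\sum_n\omega_{c,n}\le1$. If $c\sim c'$, then $\omega_{c',n'}=1_{\{n=n'\}}$ on the support of $b_{c,n}$. Define

$$w^0_c=e(u,y)\Big\{\frac1L+\Big(1-\frac1L\Big)\sum_nf_n(u)b_{c,n}\Big\},\qquad W_c=\frac1L+\frac1J\sum_nb_{c,n}.$$

There is a $C_1\ge1$, independent of $J$ and $L$, with $W_c/C_1\le w^0_c\le C_1W_c$.

Assign to the pairs $(i,c)$ distinct functions $\psi^i_c(z_3)$ of the form $\sqrt2\cos2\pi nz_3$, $n\ge1$. Put $\zeta^i_c=\psi^i_c-\psi^i_{c^-}$, where $c^-$ is $c$ with three subtracted from its last coordinate. Fix a smooth $\chi$ with compact support in $(0,1)$ and integral one. For $\epsilon>0$, define signed measures on $\mathbb T$ by

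$$\rho^i_c=\sum_n\Big(\omega_{c,n}-\frac{13}L\Big)\{1_i\varphi_n-A(y,\cdot)\}+\epsilon\chi(y)\zeta^i_c(z_3)\{\delta_{z_4}-1_i\,du'\}.$$

They sum to zero over $c_d$, and have mass zero if $i=j$. In total variation, $A+\rho^i_c$ is within $C(\epsilon+J/L)$ of

$$\Big(1-\sum_n\omega_{c,n}\Big)A+1_i\sum_n\omega_{c,n}\varphi_n,$$

for an absolute constant $C$. This is a subprobability measure, and a probability measure if $i=j$.

**Step 2: correcting the code.** Let $\mathcal B$ be the space of arrays $h=(h^i_{c,c',k})$ of continuous functions on $\mathbb T$, indexed by $i$, $k$ and pairs $c\sim c'$. We require integral zero when $i=j$, and use the supremum norm.

Fix a smooth $\beta^*$ supported in $[-\frac14,\frac14]$ with integral one, and define $\beta^*_k$ in the same way as $\beta_k$. Then $L\int\beta_k\beta^*_{k'}=1_{\{k=k'\}}$. Put

$$H_c=\frac LJ\sum_n\beta_{|c|+20n}(z_2)\sum_{i,k}\sum_{c'\sim c}\beta^*_k(z_1)\psi^i_{c'}(z_3)h^i_{c,c',k}(z_4),$$

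$$\sigma_c(h)=w^0_c-e+\sum_{\iota\in\{0,1\}^d}(-1)^{|\iota|}H_{c+3\iota}.$$

The function $\sigma_c(h)$ sums to zero over each coordinate of $c$, and integrates to zero over $(z_2,z_3)$. Also

$$|e+\sigma_c(h)-w^0_c|\le C_2\|h\|W_c,$$

where $C_2$ depends only on $l$.

For $c\sim c'$, we claim that

$$L\iint\{e+\sigma_c(h)\}\,\beta_k(z_1)\,\{A+\rho^i_{c'}\}\,d\mathbf z\,dy=F^i_0(u,\cdot)+\epsilon h^i_{c,c',k}, \tag{8}$$

where

$$F^i_0=eA+\Big(1-\frac1L\Big)\sum_n\Big(f_n-\frac{13}L\Big)(1_i\varphi_n-eA).$$

The terms without a function of $z_3$ give $F^i_0$, by the properties of $b_{c,n}$ and $\omega_{c',n}$. Terms with exactly one such function integrate to zero. In the remaining terms, $H_{c+3\iota}$ contains only functions $\psi^{i'}_{c''}$ with $c''\sim c+3\iota$. Such a $c''$ cannot equal $(c')^-$, and it can equal $c'$ only if $\iota=0$. Orthogonality therefore leaves $\epsilon h^i_{c,c',k}$, which proves (8).

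Define $h^*(u)\in\mathcal B$ to have entries $\{1_iF(u,\cdot)-F^i_0(u,\cdot)\}/\epsilon$. As $L\to\infty$, $F^i_0$ tends uniformly to $1_i\sum_nf_n\varphi_n$. We can thus choose $\epsilon$, then $J$, then $L$, so that

$$C(\epsilon+J/L)\le\delta/2,\qquad C_2\sup_u\|h^*(u)\|\le1/(4C_1). \tag{9}$$

These parameters now stay fixed.

**Step 3: substituting the phases.** Set $z_a=N^ay$. Let $\Phi(y,\mathbf z)$ be continuous, and Lipschitz in $(y,z_1,z_2,z_3)$ uniformly in $z_4$. The image of $\Phi(y,Ny,\dots,N^4y)\,dy$ under $y\mapsto N^4y$ has density

$$\frac1{N^4}\sum_{n=0}^{N^4-1}\Phi(y_n,Ny_n,N^2y_n,N^3y_n,u')=\int\Phi(y,z_1,z_2,z_3,u')\,dy\,dz_1\,dz_2\,dz_3+O(1/N), \tag{10}$$

where $y_n=(n+u')/N^4$. To see this, expand $n$ in base $N$, which turns the left side into a Riemann sum of mesh $1/N$. No regularity in $z_4$ is used. Hence the errors below are uniform over bounded sets of $h$.

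We may assume that the functions in $\mathcal G$ have integral zero and are linearly independent in $L^2$, because constants lie in the span of the $\lambda_k$. Choose smooth biorthogonal functions $g^*$ of integral zero. The matrix of integrals of $(L\lambda_k,g)$ against $(\beta^*_k(Ny),g^*)$ tends to the identity.

For large $N$, let $\mathcal Pf$ be $f$ minus the unique combination of the latter functions that makes it orthogonal to every $\lambda_k$ and $g$. By (10), and by approximating each $g$ in $L^1$ by smooth functions,

$$\|\mathcal P\sigma_c(h)-\sigma_c(h)\|_\infty=o(1)(1+\|h\|).$$

Put $\varpi_c(v)=LP_{c_1}(v)$ if $d=1$, and $\varpi_c(v)=L^2P_{c_1}(v)\bar P_{c_2}$ if $d=2$. Define

$$w_c=e+\frac{\mathcal P\sigma_c(h)}{\varpi_c(v)},\qquad r^i_c=A+\frac{\rho^i_c}{L^d\Pi_c}-(1-m^i_c)(\nu^i_c-\nu).$$

Here $m^i_c$ is the mass of the first two terms of $r^i_c$. The last term has mass zero, and is absent if $i=j$. The vanishing sums of $\sigma_c$ and $\rho^i_c$, together with the definition of $\mathcal P$, give (C1) and (C3) for every $h$.

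**Step 4: solving (C2).** For each $(u,v)$, multiply the difference between the two sides of (C2) by $L$. The result is an array of continuous densities, because $\chi$ vanishes near the endpoints. Its entries with $i=j$ have integral zero, since

$$\int w_c\lambda_k\,dy=\int e\lambda_k\,dy=\int F(u,u')P_k(u')\,du'.$$

It therefore defines an affine map $h\mapsto Th+\Delta$ from $\mathcal B$ to itself. By (8) and (10),

$$\|T-\epsilon\,\mathrm{Id}\|\to0,\qquad\|\Delta+\epsilon h^*(u)\|\to0,$$

uniformly in $(u,v)$ and in the array $(\nu^i_c)$. For large $N$ there is a unique zero $h(u,v)$. It depends continuously on the array and converges uniformly to $h^*(u)$. This proves (C2).

For smoothness, note that

$$(Th)(u')=D(v,u')h(u')+\int_IK(v,u',y)h(N^4y)\,dy.$$

The matrix $D$ comes from the point masses. It is smooth and tends uniformly to $\epsilon\,\mathrm{Id}$ by (10). The kernel $K$ is smooth in $(v,u')$, with each derivative bounded in $y$, and $\Delta$ is smooth in $(u,v,u')$. Thus $h(u,v)=-T^{-1}\Delta$ is a smooth $\mathcal B$-valued function. The identity

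$$h(u,v)(u')=-D(v,u')^{-1}\Big\{\Delta(u,v,u')+\int_IK(v,u',y)\,h(u,v)(N^4y)\,dy\Big\}$$

then shows joint smoothness in $(u,v,u')$. Hence $w_c$ is smooth.

Finally, $w_c-e-\sigma_c(h^*)\to0$ uniformly, and $r^i_c-A-\rho^i_c\to0$ uniformly in total variation. Since $W_c\ge1/L$, the bounds (9) give

$$W_c/(2C_1)\le w_c\le2C_1W_c$$

for large $N$. The function $W_c$ does not depend on $(u,v)$, so (C4) holds with $C_0=4C_1^2$. ∎
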